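# Block-wise ADMM with Random Regrouping for Convex Programs with Many Bounded Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block-wise alternating direction method of multipliers (ADMM) treats a convex program with $m$ separable blocks by collecting the blocks in two groups. Its known worst-case iteration bounds grow like a power of $m$. We show that a logarithmic number of random regroupings removes this power. Suppose there are $l$ coupling constraints, and each block ranges over a compact convex set whose image in the constraints has diameter at most $d$. Measure the error by the objective gap plus $R$ times the constraint violation. With the two group subproblems solved exactly, a restarted block-wise ADMM reaches expected error $\varepsilon$ in $O(\sqrt{l\log(2l)}\,dR/\varepsilon+\log m)$ iterations. No smoothness, strong convexity or similarity of the blocks is assumed. If the groups are decomposed into $p$ cells of $s=m/p$ blocks, the bound is $O(p\sqrt{\min\{s,l\log(pl)\}}\,dR/\varepsilon+\log m)$. We also prove lower bounds for linear-span methods that access the block sets only through such subproblems. In this class the leading term is optimal up to logarithmic factors, over all grouping strategies, whenever it is at most $l$. Every deterministic strategy in the class, however adaptive, needs on the order of $\min\{l,mdR/\varepsilon\}$ rounds of subproblems.

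**Math. classification.** 90C25, 90C06, 90C60, 68W20.

**Keywords.** Convex programming, Alternating direction method of multipliers, Grouping strategy, Leverage scores, Iteration complexity, Lower bounds.

## 1. Introduction

Our subject is the separable convex program

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ \ x\in X:=X_1\times\cdots\times X_m\Big\}, \tag{1.1}$$

where $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, $A_i\in\mathbb R^{l\times n_i}$ and $b\in\mathbb R^l$. Throughout, (1.1) is feasible, each $X_i$ is compact and convex, and for some $d>0$,

$$\operatorname{diam}(A_iX_i)\le d,\qquad i=1,\dots,m. \tag{1.2}$$

We have in mind the case $m\gg l$, in which many agents share comparatively few resources. Let $\theta^*$ be the optimal value. For a fixed $R>0$, the error of $x\in X$ is

$$\mathcal E(x)=\max\{0,\ \theta(x)-\theta^*+R\|Ax-b\|\}. \tag{1.3}$$

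This is an absolute error: it is not divided by $m$.

The ADMM of [6] solves (1.1) for $m=2$, but its direct extension to more blocks can diverge [3]. One remedy is to collect the blocks in two groups $\boldsymbol x_1,\boldsymbol x_2$. With the augmented Lagrangian $\mathcal L_\beta(x,\lambda)=\theta(x)-\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2$, this gives the block-wise ADMM

$$\begin{cases}\boldsymbol x_1^{k+1}\in\arg\min_{\boldsymbol x_1}\mathcal L_\beta(\boldsymbol x_1,\boldsymbol x_2^k,\lambda^k),\\ \boldsymbol x_2^{k+1}\in\arg\min_{\boldsymbol x_2}\mathcal L_\beta(\boldsymbol x_1^{k+1},\boldsymbol x_2,\lambda^k),\\ \lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-b),\end{cases} \tag{1.4}$$

where each block is restricted to its set $X_i$. He and Yuan [7] showed that both subproblems can be decomposed into parallel single-block subproblems, provided that proximal terms proportional to the group sizes are added. Their analysis applies to an arbitrary grouping. They raised the question of an optimal grouping strategy in [7, Remark 3.4] and left it open.

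Under (1.2), their ergodic estimate gives $O(mdR/\varepsilon)$ iterations for error $\varepsilon$. The same order results for (1.4) with an arbitrary grouping. With one random grouping, the sums over the groups fluctuate by about $\sqrt m\,d$, and the estimate for (1.4) improves to $O(\sqrt m\,dR/\varepsilon)$.

These two orders also occur in the work on finite sums, which covers the dual of (1.1). Woodworth and Srebro [15] showed that, in high dimension and for small $\varepsilon$, they are essentially the optimal numbers of passes of single-block proximal steps for deterministic and randomized methods, respectively. For nonsmooth distributed problems, the number of communication rounds is proportional to the dissimilarity of the local objectives [1, 16]. For a random partition this again leads to $\sqrt m$. Cutting-plane methods for the dual avoid a power of $m$, but use on the order of $l$ rounds up to a logarithmic factor [11].

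We show that regrouping at random replaces the number of blocks by the number of constraints. To cover both (1.4) and its decomposed version, we let the two groups consist of $p\ge2$ *cells* in total. Each cell has $s=m/p$ blocks, over which we minimize jointly and exactly. Thus $p=2$ corresponds to (1.4), and $p=m$ to the splitting version of [7]. Our main result, Theorem 4.5, is that

$$O\Big(p\sqrt{\min\{s,\ l\log(pl)\}}\;\frac{dR}{\varepsilon}+\log m\Big) \tag{1.5}$$

iterations suffice for expected error $\varepsilon$. For fixed $p$, the leading term is bounded independently of $m$. To our knowledge, no earlier bound for an ADMM-type method on this class has that property.

We also prove lower bounds for linear-span methods that access the sets $X_i$ only through cell subproblems. As long as the leading term of (1.5) is at most $l$, no grouping strategy in this class improves it by more than logarithmic factors. No deterministic strategy in the class improves on the order $\min\{l,mdR/\varepsilon\}$. For example, with $m=2l^2$ and $\varepsilon=\sqrt l\,dR$, random regrouping needs $O(\log l)$ iterations, while every such deterministic strategy needs $\Omega(l)$. This answers the grouping question in the worst-case, black-box sense.

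The proof of (1.5) starts from the fact that the ergodic estimate holds for every feasible comparison point and depends on that point only through its objective value and its cell sums. We compare with a point in which block $i$ has moved a fraction $\alpha_i$ of the way to a solution. The fractions can be chosen so that the error is halved and the random fluctuations of the cell sums cancel exactly, except for those caused by $O(pl\log(pl))$ blocks. The algorithm never computes the fractions or identifies these blocks.

Several earlier ideas are related. Random reassembly of blocks in the ADMM was proposed in [9] and analyzed there for quadratic programs. A single random partition with evenly divided resources is used in [10], and reformulations based on the coupling graph are studied in [12]. That only about $l$ blocks are exceptional is familiar from the Shapley–Folkman lemma [2] and from Clarkson's algorithm [4]. We isolate these blocks with the reweighting lemma of [5], and treat the others by an argument in the spirit of the random approximation of zonotopes [13].

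Section 2 collects preliminaries, and Section 3 presents the algorithm. Section 4 establishes its convergence and iteration complexity. The lower bounds are in Section 5, and Section 6 concludes.

## 2. Preliminaries

This section recalls the known facts that we need.

### 2.1. The error measure

Suppose that (1.1) has a Lagrange multiplier $\lambda^*$ with $\|\lambda^*\|\le R/2$. Then $\theta(x)-\theta^*\ge-\frac R2\|Ax-b\|$ on $X$, and hence

$$|\theta(x)-\theta^*|\le\mathcal E(x),\qquad \|Ax-b\|\le 2\mathcal E(x)/R. \tag{2.1}$$

Our bounds on $\mathcal E$ hold for every $R>0$, whether or not a multiplier exists.

### 2.2. A reweighting lemma

The next lemma is due to Cohen et al. [5]. We include a short proof.

**Lemma 2.1.** *Let $a_1,\dots,a_m\in\mathbb R^n$ and $\delta>0$. There is $w\in[0,1]^m$, with at most $n/\delta$ entries different from $1$, such that*

$$w_i^2a_ia_i^T\preceq\delta M(w)\quad\text{for all } i,\qquad\text{where } M(w)=\sum_{j=1}^m w_j^2a_ja_j^T .$$

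**Proof.** For $\eta>0$ put $\ell_i(w)=w_i^2a_i^T(M(w)+\eta I)^{-1}a_i$. Maximize $\sum_iw_i$ over the nonempty compact set of $w\in[0,1]^m$ with $\ell_i(w)\le\delta$ for all $i$. Raising $w_i$ does not increase $\ell_j$ for $j\ne i$. Hence a maximizer has $\ell_i(w)=\delta$ whenever $w_i<1$. Since $\sum_i\ell_i(w)\le n$, there are at most $n/\delta$ such indices. The condition $\ell_i(w)\le\delta$ is equivalent to $w_i^2a_ia_i^T\preceq\delta(M(w)+\eta I)$. Any cluster point of the maximizers as $\eta\to0$ has the stated properties. □

### 2.3. Two concentration inequalities

Let $S$ be a sum of independent random positive semidefinite matrices of order at most $n$, each of norm at most $\delta$, with $\mathbb ES=\mu I$. The matrix Chernoff inequality [14] gives

$$\mathbb P\{\lambda_{\min}(S)\le\mu/2\}\le n\exp\big(-\mu/(8\delta)\big). \tag{2.2}$$

Let $Z$ be a sum of independent centered real random variables, each bounded in modulus by $B$, with total variance at most $V$. Bernstein's inequality gives

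$$\mathbb P\{|Z|>1\}\le2\exp\Big(-\frac1{2V+2B/3}\Big). \tag{2.3}$$

## 3. A block-wise ADMM with random regrouping for (1.1)

We now state the algorithm and comment on it. Let $m=ps$ with $p\ge2$; null blocks can be added if $p$ does not divide $m$.

Divide the indices into $s$ consecutive *batches* of $p$ indices. A *random grouping* deals each batch to the cells $C_1,\dots,C_p$, one index to each cell, by an independent uniformly random permutation. For $p=2$, this is one coin toss for each pair of blocks. For the cell $C_g$ we write

$$\boldsymbol x_g=(x_i)_{i\in C_g},\quad \vartheta_g(\boldsymbol x_g)=\sum_{i\in C_g}\theta_i(x_i),\quad \mathcal A_g\boldsymbol x_g=\sum_{i\in C_g}A_ix_i,\quad \mathcal X_g=\prod_{i\in C_g}X_i .$$

The first $q=\lceil p/2\rceil$ cells form the first group, and the others form the second. We use the constants

$$L=2\ln\big(40p(l+1)\big),\qquad \nu=\min\{m,\ 38p(l+1)L\},\qquad \Gamma=\sqrt{q\nu}. \tag{3.1}$$

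> **Algorithm 1: Block-wise ADMM with random regrouping**
>
> **Initialization.** Set $\beta=R/(\Gamma d)$, and let $y^0$ minimize $\theta$ over $X$. For $j=1,2,\dots$, epoch $j$ produces $y^j$ from $y=y^{j-1}$ as follows.
>
> **Step 1.** Draw a new random grouping, and set
> $$\hat b=\tfrac12(Ay+b),\qquad u_g^0=\mathcal A_g\boldsymbol y_g+\tfrac1{2p}(b-Ay),\qquad\lambda^0=0,\qquad t_j=\Big\lceil\frac{4\Gamma}m\Big(\frac87\Big)^{j-1}\Big\rceil. \tag{3.2}$$
>
> **Step 2.** For $k=0,\dots,t_j-1$, first for all $g\le q$ and then for all $g>q$, compute
> $$\boldsymbol x_g^{k+1}\in\arg\min_{\boldsymbol x_g\in\mathcal X_g}\Big\{\vartheta_g(\boldsymbol x_g)-(\lambda^k-\beta r_g^k)^T\mathcal A_g\boldsymbol x_g+\frac{q\beta}2\|\mathcal A_g\boldsymbol x_g-u_g^k\|^2\Big\} \tag{3.3}$$
> and $u_g^{k+1}=\mathcal A_g\boldsymbol x_g^{k+1}$, where
> $$r_g^k=\begin{cases}\sum_{h}u_h^k-\hat b,& g\le q,\\ \sum_{h\le q}u_h^{k+1}+\sum_{h>q}u_h^k-\hat b,& g>q.\end{cases}$$
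> Then set $\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}-\hat b)$.
>
> **Step 3.** Let $\bar x=\frac1{t_j}\sum_{k=1}^{t_j}x^k$. Take as $y^j$ whichever of $\bar x$ and $y$ has the smaller value of $\theta(\cdot)+R\|A(\cdot)-b\|$.

**Remark 3.1.** The subproblem (3.3) minimizes the augmented Lagrangian over one cell, with the proximal term $\frac{(q-1)\beta}2\|\mathcal A_g\boldsymbol x_g-u_g^k\|^2$ added. So Step 2 is Algorithm 1 of [7], applied to cells, with proximal coefficient $q-1$. For $p=2$ the proximal term vanishes, and Step 2 is (1.4) with right-hand side $\hat b$.

**Remark 3.2.** An epoch aims to remove half of the error, which is why $\hat b$ lies halfway between $Ay$ and $b$. We shall prove $\mathbb E\,\mathcal E(y^j)\le(7/8)^jmdR$. While this bound exceeds $4\Gamma dR$, each epoch is a single iteration. For $p=2$, the bound therefore decreases linearly, at a universal rate, from $mdR$ down to $O(\sqrt{l\log(2l)}\,dR)$.

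**Remark 3.3.** We count iterations, not the work inside (3.3). This is the relevant count when each cell is handled by one processor and coordination is the bottleneck. An iteration then exchanges $O(1)$ vectors of $\mathbb R^l$ per processor, and blocks are reassigned only between epochs.

## 4. Convergence analysis

We first estimate one epoch for a fixed grouping. We then construct a comparison point adapted to a random grouping. Global convergence and the iteration complexity follow from these two results.

### 4.1. An ergodic estimate for one epoch

The following is essentially [7, Theorem 4.7]. We prove it because we use the limiting proximal coefficient and a different initialization.

**Theorem 4.1.** *Consider an epoch of length $t$ with any grouping. For every $z\in X$ with $Az=\hat b$,*

$$\theta(\bar x)+R\|A\bar x-\hat b\|\le\theta(z)+\frac1{2t}\Big(\frac{R^2}\beta+q\beta\sum_{g=1}^p\|u_g^0-\mathcal A_g\boldsymbol z_g\|^2\Big). \tag{4.1}$$

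**Proof.** Put $e_g^k=u_g^k-\mathcal A_g\boldsymbol z_g$, $a^k=\sum_{g\le q}e_g^k$ and $c^k=\sum_{g>q}e_g^k$. Fix $k$ and $\lambda\in\mathbb R^l$. We omit the superscript $k$ on $e_g,a,c$ and write $+$ for $k+1$. Then $r_g^k=a+c$ for $g\le q$, $r_g^k=a^++c$ for $g>q$, and $Ax^{k+1}-\hat b=a^++c^+$.

The optimality condition of (3.3), tested at $\boldsymbol z_g$, reads

$$\vartheta_g(\boldsymbol x_g^{k+1})-\vartheta_g(\boldsymbol z_g)\le\langle\lambda^k-\beta r_g^k-q\beta(e_g^+-e_g),\,e_g^+\rangle .$$

Summing over $g$ gives

$$\begin{aligned}\theta(x^{k+1})-\theta(z)-\lambda^T(Ax^{k+1}-\hat b)\le{}&\langle\lambda^k-\lambda,a^++c^+\rangle-\beta\langle a+c,a^+\rangle\\&-\beta\langle a^++c,c^+\rangle-q\beta\sum_g\langle e_g^+-e_g,e_g^+\rangle .\end{aligned} \tag{4.2}$$

By the multiplier update,

$$\langle\lambda^k-\lambda,a^++c^+\rangle=\frac{\|\lambda^k-\lambda\|^2-\|\lambda^{k+1}-\lambda\|^2}{2\beta}+\frac\beta2\|a^++c^+\|^2 .$$

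Each group has at most $q$ cells, so $q\sum_g\|e_g^+-e_g\|^2\ge\|a^+-a\|^2+\|c^+-c\|^2$. Consequently,

$$-2q\sum_g\langle e_g^+-e_g,e_g^+\rangle\le q\sum_g\big(\|e_g\|^2-\|e_g^+\|^2\big)-\|a^+-a\|^2-\|c^+-c\|^2 .$$

Expanding the squares also shows that

$$\begin{aligned}&\|a^++c^+\|^2-2\langle a+c,a^+\rangle-2\langle a^++c,c^+\rangle-\|a^+-a\|^2-\|c^+-c\|^2\\&\qquad=\|a^+\|^2-\|a\|^2-\|a^++c\|^2 .\end{aligned}$$

Hence the right-hand side of (4.2) is at most $V^k-V^{k+1}$, where

$$V^k=\frac1{2\beta}\|\lambda^k-\lambda\|^2+\frac\beta2\Big(q\sum_g\|e_g^k\|^2-\|a^k\|^2\Big)\ge0 .$$

Summing over $k$ and using convexity, we get $\theta(\bar x)-\theta(z)-\lambda^T(A\bar x-\hat b)\le V^0/t$. Since $\lambda^0=0$, taking the supremum over $\|\lambda\|\le R$ yields (4.1). □

### 4.2. Balancing a random grouping

The next theorem is the key step. With the constant choice $\alpha_i=\frac12$, the left-hand side of (4.4) can be of order $md^2$. Adapting $\alpha$ to the grouping replaces $m$ by $\nu$ and keeps the equalities (4.3) exact.

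**Theorem 4.2.** *Let $v_1,\dots,v_m\in\mathbb R^l$ with $\|v_i\|\le d$, and let $\gamma_1,\dots,\gamma_m\in\mathbb R$. With probability at least $1/2$ over a random grouping, there is $\alpha\in[0,1]^m$ such that*

$$\sum_{i=1}^m\alpha_iv_i=\frac12\sum_{i=1}^mv_i,\qquad\sum_{i=1}^m\alpha_i\gamma_i=\frac12\sum_{i=1}^m\gamma_i, \tag{4.3}$$

*and*

$$\sum_{g=1}^p\Big\|\sum_{i\in C_g}\alpha_iv_i-\frac1{2p}\sum_{i=1}^mv_i\Big\|^2\le\nu d^2 . \tag{4.4}$$

**Proof.** Put $n=l+1$, $a_i=(v_i,\gamma_i)\in\mathbb R^n$ and $\delta=1/(38pL)$. Take $w$ and $M=M(w)$ from Lemma 2.1. These do not depend on the grouping, and at most $\nu$ of the $w_i$ differ from $1$.

We work in the range of $M$ and put $\hat a_i=M^{-1/2}(w_ia_i)$. Then

$$\sum_i\hat a_i\hat a_i^T=I,\qquad\|\hat a_i\|^2\le\delta,\qquad\sum_i\|\hat a_i\|^2\le n. \tag{4.5}$$

We claim that, with probability at least $3/4$, there is $\xi\in[-1,1]^m$ with

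$$\sum_{i\in C_g}(1+\xi_i)w_ia_i=\frac1p\sum_{i=1}^mw_ia_i,\qquad g=1,\dots,p. \tag{4.6}$$

This is trivial if $M=0$, so assume $M\ne0$.

*Construction of $\xi$.* For the analysis only, give each batch an independent fair sign. Let $I^\sigma$, for $\sigma\in\{+,-\}$, be the union of the batches with sign $\sigma$. Define

$$S_g^\sigma=\sum_{i\in C_g\cap I^\sigma}\hat a_i\hat a_i^T,\qquad \zeta_g^\sigma=\sum_{i\in C_g\cap I^\sigma}\hat a_i-\frac1p\sum_{i\in I^\sigma}\hat a_i .$$

Each batch contributes to $S_g^\sigma$ an independent matrix of norm at most $\delta$. Averaging over both signs and permutations gives $\mathbb ES_g^\sigma=I/(2p)$. By (2.2), the inequality

$$S_g^\sigma\succeq I/(4p) \tag{4.7}$$

holds for all $g$ and $\sigma$, except with probability at most $2pn\,e^{-1/(16p\delta)}\le2pn\,e^{-L}$.

When (4.7) holds for the pair $(g,\sigma)$, we use the blocks of sign $\sigma$ to cancel the fluctuation of the other blocks:

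$$\xi_i=-\hat a_i^T(S_g^\sigma)^{-1}\zeta_g^{-\sigma},\qquad i\in C_g\cap I^\sigma .$$

If (4.7) holds for all pairs, then $\sum_{i\in C_g}\xi_i\hat a_i=-\zeta_g^+-\zeta_g^-$. Multiplying by $M^{1/2}$ gives (4.6).

*The bound on $\xi$.* Fix $i$ with $\hat a_i\ne0$, and write $\|\hat a_i\|=\rho\sqrt\delta$ with $0<\rho\le1$. Condition on all signs, let $\sigma$ be the sign of the batch of $i$, and condition also on the permutations of the batches in $I^\sigma$. This fixes the cell $C_g$ containing $i$ and the matrix $S_g^\sigma$.

Suppose that this matrix satisfies (4.7). Then $\omega=(S_g^\sigma)^{-1}\hat a_i$ is a fixed vector with $\|\omega\|\le4p\rho\sqrt\delta$. The number $\xi_i=-\omega^T\zeta_g^{-\sigma}$ is a sum of independent centered variables, one for each batch in $I^{-\sigma}$. By (4.5), each of them is bounded by $2\|\omega\|\sqrt\delta\le8p\delta\rho$. Their total variance is at most

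$$\frac1p\sum_j(\omega^T\hat a_j)^2=\frac{\|\omega\|^2}p\le16p\delta\rho^2 .$$

In (2.3) we thus have $2V+2B/3\le38p\delta\rho=\rho/L$. The conditional probability of $|\xi_i|>1$ is therefore at most

$$2e^{-L/\rho}\le2e^{-L}\rho^L\le2e^{-L}\|\hat a_i\|^2/\delta,$$

where we used $1/\rho-1\ge\ln(1/\rho)$ and $L\ge2$. By (4.5), these bounds sum over $i$ to at most $2ne^{-L}/\delta=76pnLe^{-L}$.

Since $pn=e^{L/2}/40$ and $L\ge10$, the total failure probability is at most $(2+76L)e^{-L/2}/40<1/4$. The existence of $\xi$ depends only on the grouping, so the claim follows.

*Construction of $\alpha$.* Put $\alpha_i=\frac12(1+w_i\xi_i)\in[0,1]$. By (4.6),

$$\sum_{i\in C_g}\alpha_ia_i-\frac1{2p}\sum_{i=1}^ma_i=\frac12\Big(\sum_{i\in C_g}(1-w_i)a_i-\frac1p\sum_{i=1}^m(1-w_i)a_i\Big). \tag{4.8}$$

The right-hand sides sum to zero over $g$, which proves (4.3).

Let $Y_g$ consist of the first $l$ coordinates of the right-hand side of (4.8). It is defined for every grouping and is a sum of independent centered vectors, one for each batch. Hence

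$$\mathbb E\sum_{g=1}^p\|Y_g\|^2\le\frac14\sum_{i=1}^m(1-w_i)^2\|v_i\|^2\le\frac{\nu d^2}4 .$$

By Markov's inequality, $\sum_g\|Y_g\|^2\le\nu d^2$ with probability at least $3/4$. Together with the claim, this proves the theorem. □

### 4.3. Global convergence

Theorems 4.1 and 4.2 show that an epoch contracts the error, up to a term that involves $m$ only through $\nu$.

**Theorem 4.3.** *For every $j\ge1$,*

$$\mathbb E\big[\mathcal E(y^j)\mid y^{j-1}\big]\le\frac34\,\mathcal E(y^{j-1})+\frac{\Gamma dR}{2t_j}. \tag{4.9}$$

**Proof.** Write $y=y^{j-1}$, and fix a solution $x^*$ of (1.1). The new grouping is independent of $y$. We may therefore apply Theorem 4.2 to

$$v_i=A_i(x_i^*-y_i),\qquad\gamma_i=\theta_i(x_i^*)-\theta_i(y_i).$$

On the event of that theorem, set $z_i=y_i+\alpha_i(x_i^*-y_i)\in X_i$. Convexity and (4.3) give

$$Az=\hat b,\qquad\theta(z)\le\tfrac12\big(\theta(y)+\theta^*\big).$$

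Moreover, (3.2) gives $\mathcal A_g\boldsymbol z_g-u_g^0=\sum_{i\in C_g}\alpha_iv_i-\frac1{2p}\sum_iv_i$. By (4.1), (4.4) and the choice of $\beta$,

$$\theta(\bar x)+R\|A\bar x-\hat b\|\le\tfrac12\big(\theta(y)+\theta^*\big)+\Gamma dR/t_j .$$

Since $\|\hat b-b\|=\frac12\|Ay-b\|$, it follows that $\mathcal E(\bar x)\le\frac12\mathcal E(y)+\Gamma dR/t_j$ with probability at least $1/2$. Step 3 ensures that $\mathcal E(y^j)=\min\{\mathcal E(y),\mathcal E(\bar x)\}$ in every case. Taking expectations gives (4.9). □

**Theorem 4.4.** *The sequence generated by Algorithm 1 satisfies*

$$\mathbb E\,\mathcal E(y^j)\le(7/8)^j\,mdR,\qquad j\ge0, \tag{4.10}$$

*and $\mathcal E(y^j)\to0$ almost surely. If (1.1) has a multiplier of norm at most $R/2$, then almost surely every cluster point of $\{y^j\}$ solves (1.1).*

**Proof.** We have $\theta(y^0)\le\theta^*$ and $\|Ay^0-b\|=\|A(y^0-x^*)\|\le md$. This is (4.10) for $j=0$. By (3.2), the last term of (4.9) is at most $\frac18(7/8)^{j-1}mdR$, so (4.10) follows by induction. The nonnegative sequence $\mathcal E(y^j)$ is nonincreasing and its expectation tends to zero. Hence it tends to zero almost surely. The last assertion follows from (2.1). □

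### 4.4. Iteration complexity

We can now prove the main result.

**Theorem 4.5.** *Let (1.1) be feasible, with compact convex sets $X_i$ satisfying (1.2). Let $0<\varepsilon\le mdR$ and $J=\lceil\log_{8/7}(mdR/\varepsilon)\rceil$. After $J$ epochs, Algorithm 1 satisfies $\mathbb E\,\mathcal E(y^J)\le\varepsilon$, and the total number of iterations is at most*

$$8\ln m+40\,p\sqrt{\min\big\{s,\ 76(l+1)\ln(40p(l+1))\big\}}\;\frac{dR}\varepsilon . \tag{4.11}$$

**Proof.** The error bound is (4.10). Since $(8/7)^J\le\frac87mdR/\varepsilon$, we have

$$\sum_{j=1}^Jt_j\le J+\frac{28\Gamma}m\Big(\frac87\Big)^J\le J+\frac{32\,\Gamma dR}\varepsilon .$$

Using $1/\ln(8/7)<7.5$ and $\ln\tau\le\tau-1$ with $\tau=dR/\varepsilon$, we get $J\le8\ln m+8dR/\varepsilon$. Finally, $1\le\Gamma\le\sqrt{p\nu}$, and (3.1) gives (4.11). □

## 5. Lower bounds for arbitrary grouping strategies

We now ask whether a different grouping strategy, or a different use of the subproblems, could do better.

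### 5.1. A class of methods

A *span method with cell size $s$* knows $\theta_i,A_i,b,d$ and $R$, but learns about the sets $X_i$ only by solving subproblems. In each *stage* it selects disjoint cells of at most $s$ blocks. For each selected cell $C$, it receives the least-norm solution of

$$\min_{x_i\in X_i,\ i\in C}\ \sum_{i\in C}\theta_i(x_i)+\frac\beta2\Big\|\sum_{i\in C}A_ix_i-c\Big\|^2+\sum_{i\in C}\frac{\rho_i}2\|A_ix_i-c_i\|^2 . \tag{5.1}$$

The numbers $\beta,\rho_i\ge0$ are arbitrary. The *centers* $c,c_i$ must lie in the linear span of $b$ and the vectors $A_ix_i$ received in earlier stages. After $N$ stages, the method returns $\bar x$ with each $A_i\bar x_i$ in the span of $b$ and all vectors $A_ix_i$ received. Its error is infinite if $\bar x\notin X$.

All choices, including the cells, may depend on earlier answers and on a random seed. The method is *deterministic* if it uses no seed. With least-norm answers, Algorithm 1 belongs to this class, using one initial stage and two stages per iteration. The three algorithms of [7], started at zero, belong to it with $s=1$.

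### 5.2. Chain problems

Our hard problems are versions of the chain constructions in [1, 15]. Let $KT\le l$, and let $e_{k,j}$, for $1\le k\le K$ and $1\le j\le T$, be distinct coordinate vectors of $\mathbb R^l$. The *links* of chain $k$ are

$$f_{k,j}=e_{k,j}-e_{k,j+1}\quad(j<T),\qquad f_{k,T}=e_{k,T}.$$

Suppose that each block *holds* at most $Q$ links and each link is held by at least $h$ blocks. Put $\kappa=d/(2\sqrt Q)$ and

$$\theta_i=0,\quad A_i=I,\quad X_i=\Big\{\sum_{f\text{ held by }i}\xi_ff:\ 0\le\xi_f\le\kappa\Big\},\quad b=h\kappa\sum_{k=1}^Ke_{k,1}. \tag{5.2}$$

The links are linearly independent, and $\|\sum_f\xi_ff\|\le2\|\xi\|$. Thus (1.2) holds. Giving every link the total coefficient $h\kappa$ shows that (5.2) is feasible. Its optimal value is zero, and zero is a multiplier.

A vector *stops at $(k,j)$* if it is orthogonal to $e_{k,j'}$ for all $j'>j$. For $\bar x\in X$, chain $k$ is *broken* if for each $i$ there is a $j$ such that block $i$ does not hold $f_{k,j}$ and $\bar x_i$ stops at $(k,j)$.

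**Lemma 5.1.** *The problem (5.2) has the following properties.*

1. *Suppose that no block of $C$ holds $f_{k,j}$ and that all centers in (5.1) stop at $(k,j)$. Then the answers stop at $(k,j)$, and they do not depend on which blocks hold the later links of chain $k$.*
2. *If $B$ chains are broken for $\bar x\in X$, then $\mathcal E(\bar x)\ge Rh\kappa\sqrt{B/T}$.*

**Proof.** Let $\Pi$ set the coordinates $(k,j')$ with $j'>j$ to zero. If block $i$ does not hold $f_{k,j}$, then $\Pi$ acts on $X_i$ by deleting the later links of chain $k$. In particular, $\Pi X_i\subseteq X_i$.

In part 1, $\Pi$ fixes the centers. Applying it to all blocks of $C$ increases neither the objective of (5.1) nor the norm. The unique least-norm solution is therefore fixed by $\Pi$. It is then also the least-norm solution of the subproblem with the later links deleted.

In part 2, the same description of $\Pi$ shows that no $\bar x_i$ uses the last link of a broken chain. The coordinates of every other link sum to zero. Hence the $T$ coordinates of $b-A\bar x$ in a broken chain sum to $h\kappa$. Their squares sum to at least $h^2\kappa^2/T$. □

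### 5.3. Deterministic strategies

We adapt the adversary of [15] to joint minimization over cells.

**Theorem 5.2.** *Let $s\le m/2$ and $N+2\le l$. For every deterministic span method with cell size $s$ and $N$ stages, there is a problem (1.1) satisfying (1.2) on which*

$$\mathcal E(\bar x)\ge\frac{mdR}{12(N+2)}. \tag{5.3}$$

**Proof.** Use (5.2) with $K=1$, $T=Q=N+2$ and $h=m/6$, and omit the chain index. We choose the set $H_j$ of holders of $f_j$ during the run. Before stage $j$, the sets $H_1,\dots,H_{j-1}$ are fixed and all known vectors stop at $j$. We have also fixed a set $W_j$ of at least $m/3$ blocks, which is to contain $H_j$. Initially, $W_1$ contains all blocks.

Regard the blocks not selected in stage $j$ as singleton cells. The cells can be collected into two sides, each with at least $m/3$ blocks. Indeed, if some cell has at least $m/3$ blocks, take it as one side. Otherwise add cells to one side until it first has that many.

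Name the sides $P$ and $P'$ so that $|W_j\cap P|\ge m/6$. Set $H_j=W_j\cap P$ and $W_{j+1}=P'$. Cells in $P$ will not hold $f_{j+1}$, and cells in $P'$ do not hold $f_j$. By Lemma 5.1, the answers depend only on $H_1,\dots,H_j$ and stop at $j+1$. So they agree with every later choice, and the construction continues.

The output stops at $N+1$. Perform the construction once more with singleton cells, and put $H_{N+2}=W_{N+2}$. No block holds both $f_{N+1}$ and $f_{N+2}$. If $\bar x\in X$, the chain is therefore broken, and Lemma 5.1 gives $\mathcal E(\bar x)\ge Rh\kappa/\sqrt T$. This is (5.3). □

### 5.4. Randomized strategies

Against a randomized method, the holders must be fixed in advance. We choose them at random, an idea used for gradient methods in [8].

**Theorem 5.3.** *Let $m=ps$ with $p\ge2$, and let $N\ge1$ satisfy $19(N+1)\ln p\le l$. For every span method with cell size $s$ and $N$ stages, there is a problem (1.1) satisfying (1.2) on which*

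$$\mathbb E\,\mathcal E(\bar x)\ge\frac{p\sqrt{\min\{s,l\}}\;dR}{500\,(N+1)\ln p}. \tag{5.4}$$

**Proof.** Use (5.2) with

$$T=\lceil18(N+1)\ln p\rceil,\quad K=\lfloor l/T\rfloor,\quad h=\lfloor p/2\rfloor,\quad Q=\lceil2KT/s\rceil .$$

Then $T\le19(N+1)\ln p\le l$, and $KT\ge l/2$.

Select $h$ disjoint *pools* of $2s$ blocks each, and give each block $Q$ tickets. Independently in each pool, assign distinct tickets to the $KT$ links, uniformly at random. A block holds the links that received its tickets. Each link then has exactly $h$ holders, and each block holds at most $Q$ links.

Fix the seed of the method. We expose the tickets link by link, in an order determined by what has already been exposed. Each pool has $2sQ\ge4KT$ tickets, so at least $3sQ/2$ of them remain unexposed at all times. The ticket of an unexposed link is uniform among these. A union bound over the pools shows that a given cell $C$ holds a given unexposed link with conditional probability at most

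$$\frac{|C|\,Q}{3sQ/2}=\frac{2|C|}{3s}. \tag{5.5}$$

Before each stage, the first $b_k$ links of chain $k$ are exposed, all known vectors stop at $(k,b_k+1)$, and all earlier answers are determined by the exposed tickets. Initially $b_k=0$.

Once the cells of the stage are chosen, treat the chains in turn. In chain $k$, expose further links in order until no cell holds all the newly exposed ones, or until the chain is exhausted. Unless it is exhausted, each cell misses one of these links. Lemma 5.1 then shows that the stated properties hold again, with $b_k$ increased accordingly.

Let $U$ be the number of links exposed in one chain in one stage. If $U>j\ge1$, some cell holds the next $j$ links. By (5.5), conditionally on the past,

$$\mathbb P\{U>j\}\le\sum_C\Big(\frac{2|C|}{3s}\Big)^j\le\Big(\frac23\Big)^j\sum_C\frac{|C|}s\le p\Big(\frac23\Big)^j .$$

Hence $\mathbb EU\le\log_{3/2}p+4\le9\ln p$.

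After the output is chosen, perform one more exposure with all blocks as singleton cells. At the end, $\mathbb Eb_k\le9(N+1)\ln p\le T/2$. So each chain has $b_k<T$ with probability at least $1/2$. If $\bar x\in X$, every such chain is broken, because each block misses a link from the last exposure.

Let $B$ count the chains with $b_k<T$. Then $\mathbb E\sqrt B\ge\mathbb EB/\sqrt K\ge\sqrt K/2$, and Lemma 5.1 gives

$$\mathbb E\,\mathcal E(\bar x)\ge\frac{Rh\kappa}2\sqrt{\frac KT}=\frac{h\,dR}{4T}\sqrt{\frac{KT}Q}.$$

Either $Q=1$ or $Q\le4KT/s$, so $KT/Q\ge\frac14\min\{s,l\}$. With $h\ge p/3$ and $T\le19(N+1)\ln p$, we obtain (5.4) on average over the tickets. This holds for each seed. Averaging over the seed, we conclude that (5.4) holds for some fixed assignment of tickets. □

Thus a span method that guarantees expected error $\varepsilon$ in $N\ge1$ stages must satisfy

$$N+1\ge\frac1{500\ln p}\min\Big\{l,\ p\sqrt{\min\{s,l\}}\,\frac{dR}\varepsilon\Big\}.$$

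When the second entry is at most $l$, this matches the leading term of (4.11) within a factor $O(\log p\,\sqrt{\log(pl)})$. The following case shows that both random grouping and joint minimization are needed for the speed of Algorithm 1.

**Corollary 5.4.** *Let $l\ge200$, $m=2l^2$ and $\varepsilon=\sqrt l\,dR$. On the problems (1.1) satisfying (1.2):*

1. *Algorithm 1 with $p=2$ attains expected error $\varepsilon$ in $O(\log l)$ iterations.*
2. *A deterministic span method with cell size $m/2$ needs more than $l-2$ stages in the worst case.*
3. *A span method with cell size $1$, randomized or not, needs $\Omega(l/\log l)$ stages in the worst case.*

**Proof.** Part 1 is (4.11). For $N\le l-2$, the bound (5.3) is at least $l\,dR/6>\varepsilon$. For $p=m$ and $19(N+1)\ln m\le l$, the bound (5.4) is at least $0.076\,l\,dR>\varepsilon$. □

## 6. Conclusions

For convex programs with bounded blocks, the grouping strategy of the block-wise ADMM determines how its complexity depends on the number of blocks. With two exactly solved groups and random regrouping, that number enters only through an additive logarithm. With $p$ cells, the factor $m$ in the bound of [7] becomes $p\sqrt{\min\{s,l\}}$, up to logarithms. This factor is optimal for span methods, up to logarithms, in the range of Theorem 5.3.

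Several questions remain open. We do not know whether the logarithm in $\nu$ is necessary, or whether another method can attain (1.5) with a single random grouping. Our lower bounds do not cover strategies that inspect the sets $X_i$ directly, or methods that leave the linear span. They also say nothing beyond about $l$ stages, where cutting-plane methods become competitive.
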